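\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newenvironment{pf}{\noindent\textbf{Proof:} }{\hfill$\Box$\par\medskip}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\mbH}{\mathbb{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mA}{\mathrm{A}}
\newcommand{\mB}{\mathrm{B}}
\newcommand{\mH}{\mathrm{H}}
\newcommand{\mK}{\mathrm{K}}
\newcommand{\mL}{\mathrm{L}}
\newcommand{\mM}{\mathrm{M}}
\newcommand{\mP}{\mathrm{P}}
\newcommand{\mR}{\mathrm{R}}
\newcommand{\mS}{\mathrm{S}}
\newcommand{\mT}{\mathrm{T}}
\newcommand{\mU}{\mathrm{U}}
\newcommand{\mV}{\mathrm{V}}
\newcommand{\mW}{\mathrm{W}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
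\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bff}{\boldsymbol{f}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\range}{range}

\title{\bf A short proof of the GMRes estimate for\\
  coarse space preconditioning of\\
  Generalized Optimized Schwarz Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  \noindent
  Claeys recently designed a coarse space preconditioner for the
  Generalized Optimized Schwarz Method (GOSM) applied to a well posed
  Helmholtz problem at the continuous level. He bounded the GMRes residuals
  under the assumption that the scattering operator is approximated with an
  error smaller than the inf-sup constant of the formulation. His proof
  invokes a theorem of Moret. We give a self-contained proof that consists
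  in computing the volume of one parallelepiped in two ways. Under the same
  assumptions it gives a sharper bound, in which only one of the three
  factors attached to each iteration remains.
\end{abstract}

\section*{Introduction}

The Generalized Optimized Schwarz Method (GOSM)
\cite{Claeys2021,ClaeysParolin,Claeys2023} is a non-overlapping domain
decomposition method for time harmonic waves that descends from the
algorithm of Després \cite{Despres}. It leads to an equation
$(\Id+\Pi\mS)\bp=\bff$ on the boundaries of the subdomains, where $\mS$
collects local scattering maps and $\Pi$ is a non-local exchange
operator. The available bounds for Krylov solvers degrade when the inf-sup
constant $\gamma_\star$ of this equation is small.

Claeys \cite{Claeys2026} observed that $\mS-i\Id$ is compact when the
impedance is a compact perturbation of a suitable Dirichlet-to-Neumann
map. He proposed to precondition by $\Id+\Pi\mS_r$, where $\mS_r-i\Id$ is a
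finite rank approximation of $\mS-i\Id$. His main result, the proposition of
\cite[\S6.2]{Claeys2026}, applies to any bounded $\mS_r$ for which the
singular values $s_j:=\sigma_j(\mS-\mS_r)$ satisfy $s_1<\gamma_\star$. It
states that the residuals $\br_n=\bff-(\Id+\Pi\mS)\bp_n$ of the left
preconditioned GMRes iterates obey, in the norm induced by the impedance,
\begin{equation}\label{eq:claeys}
  \frac{\Vert\br_n\Vert}{\Vert\br_0\Vert}\leq
  \frac{2+s_1}{\gamma_\star-s_1}\prod_{j=1}^{n}
  \Big[\frac{s_j}{\gamma_\star}\Big(1+\frac{s_j}{\gamma_\star}\Big)
    \Big(1-\frac{s_1}{\gamma_\star}\Big)^{-1}\Big].
\end{equation}

\medskip\noindent
The substance of the proof lies in a quoted theorem of Moret \cite{Moret},
which bounds the GMRes residuals for an invertible operator $\mL$ by
$\prod_j\sigma_j(\mL-\lambda\Id)\sigma_j(\mL^{-1})$. The shortest
derivation of such a bound known to us is that of Blechta
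\cite[Lemmas 4.1--4.3]{Blechta}, who adapts Moret's argument to obtain
$\prod_j\sigma_j(\Id-\lambda\mL^{-1})$. It has four steps. One builds nested
orthonormal bases $(t_k)$ of the Krylov spaces and $(z_k)$ of their images
under $\mL$. One then uses the fact that iteration $k$ reduces the residual
by exactly $|(t_{k+1},z_k)|$, a separate result proved in \cite{Moret} and
\cite{EiermannErnst}. Next, the product of these numbers is identified with
the determinant of a triangular matrix. Finally this determinant is bounded
by singular values.

\medskip\noindent
We show here that the first three steps can be dropped. The $n$-th residual
norm is the height of a parallelepiped spanned by Krylov vectors, and a
shear of this parallelepiped makes the bound visible. No Krylov basis is
orthogonalized and the earlier iterates play no role. The passage to GOSM
also shortens. If $\mL$ is the preconditioned operator, then
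$\Id-\mL^{-1}=(\Id+\Pi\mS)^{-1}\Pi(\mS-\mS_r)$, so there is no need to
estimate $\mL-\Id$ and $\mL^{-1}$ separately. Under the hypotheses of
\eqref{eq:claeys}, we obtain
\begin{equation}\label{eq:new}
  \frac{\Vert\br_n\Vert}{\Vert\br_0\Vert}\leq
  \frac{2+s_1}{\gamma_\star-s_1}\prod_{j=1}^{n}\frac{s_j}{\gamma_\star}.
\end{equation}
This implies \eqref{eq:claeys}, because the omitted factors are at least $1$.

The preconditioner and the compactness of $\mS-i\Id$ are due to Claeys, and
the statement of Lemma~\ref{lem:gmres} below is due to Blechta. Expressing
GMRes residuals through Gram determinants of Krylov vectors is a known
device, see Sadok \cite{Sadok}, and the bound on volumes by singular values
goes back to Horn \cite{Horn}. What we add is the shear argument, which to
our knowledge has not been used for this purpose, and the direct route to
\eqref{eq:new}.

\medskip\noindent
Sections~\ref{sec:problem} to~\ref{sec:skeleton} recall the setting of
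\cite{Claeys2026} and, for completeness, verify the known properties of GOSM
that we use. Section~\ref{sec:gmres} contains the volume argument, and
Section~\ref{sec:precond} deduces \eqref{eq:new} and its consequences for
coarse spaces. A reader familiar with GOSM will find the entire proof of
\eqref{eq:new} in Section~\ref{sec:gmres} and \S\ref{sec:estimate}.

\section{Helmholtz problem}\label{sec:problem}

Fix a bounded Lipschitz open set $\Omega\subset\RR^d$, parameters $\kappa>0$
and $\kappa_*\geq0$, and $f\in\mL^2(\Omega)$. The equation
$\Delta u+\kappa^2u=-f$, with $\partial_{\boldsymbol n}u=i\kappa_*u$ on
$\partial\Omega$, has the following weak form: find $u\in\mH^1(\Omega)$ with
\begin{equation}\label{eq:helmholtz}
  a(u,v):=\int_\Omega(\nabla u\cdot\nabla\overline v-\kappa^2u\overline v)
  -i\kappa_*\int_{\partial\Omega}u\overline v=\int_\Omega f\overline v
  \qquad\forall v\in\mH^1(\Omega).
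\end{equation}
Throughout, as in \cite{Claeys2026}, this problem is assumed to be uniquely
solvable.

\section{Multi-domain spaces and operators}\label{sec:spaces}

Hilbert spaces are complex, with scalar products $(\cdot,\cdot)$ linear in
the first argument. Duality pairings $\langle\cdot,\cdot\rangle$ are
bilinear, and a star denotes transposition. The singular values of a bounded
operator $\mK$, compact or not, are
$\sigma_j(\mK):=\inf\{\Vert\mK-\mathrm{F}\Vert:\operatorname{rank}\mathrm{F}<j\}$
for $j\geq1$. For matrices these are the usual singular values. The
definition gives $\sigma_1(\mK)=\Vert\mK\Vert$ and, for bounded $\mU,\mV$,
\begin{equation}\label{eq:ideal}
  \sigma_j(\mU\mK\mV)\leq\Vert\mU\Vert\,\sigma_j(\mK)\,\Vert\mV\Vert.
\end{equation}
For $1\leq p<\infty$, the Schatten class $\mathcal C_p$ consists of the
operators for which
$\Vert\mK\Vert_{\mathcal C_p}^p:=\sum_{j\geq1}\sigma_j(\mK)^p$ is finite.

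\medskip\noindent
Let $\Omega_1,\dots,\Omega_J$ be disjoint Lipschitz subdomains of $\Omega$
whose closures cover $\overline\Omega$. Put
$\Sigma:=\bigcup_j\partial\Omega_j$ and
\[
\mbH(\Omega):=\prod_{j}\mH^1(\Omega_j),\qquad
\mbH(\Sigma):=\prod_{j}\mH^{1/2}(\partial\Omega_j),\qquad
\mH^{1/2}(\Sigma):=\{v|_\Sigma:v\in\mH^1(\Omega)\},
\]
the last space carrying the quotient norm. The componentwise trace
$\mB:\mbH(\Omega)\to\mbH(\Sigma)$ is onto, so $\mB^*$ is injective. Let
$\mathcal R:\mH^1(\Omega)\to\mbH(\Omega)$ and
$\mR:\mH^{1/2}(\Sigma)\to\mbH(\Sigma)$ send a function to the tuple of its
restrictions. Functions with matching traces glue together, that is,
\begin{equation}\label{eq:glue}
  \bu\in\range(\mathcal R)\iff\mB\bu\in\range(\mR).
\end{equation}
Define $\mA,\mA_+:\mbH(\Omega)\to\mbH(\Omega)'$ by
\begin{align*}
  \langle\mA\bu,\bv\rangle&:=\sum_j\Big(\int_{\Omega_j}(\nabla u_j\cdot\nabla v_j-\kappa^2u_jv_j)
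  -i\kappa_*\int_{\partial\Omega\cap\partial\Omega_j}u_jv_j\Big),\\
  \langle\mA_+\bu,\bv\rangle&:=\sum_j\int_{\Omega_j}(\nabla u_j\cdot\nabla v_j+\kappa^2u_jv_j).
\end{align*}
Then $a(v,w)=\langle\mA\mathcal Rv,\mathcal R\overline w\rangle$. The
difference $\mA-\mA_+$ is compact, because $\mH^1(\Omega_j)$ maps compactly
into $\mL^2(\Omega_j)$ and into $\mL^2(\partial\Omega_j)$. Finally, let
$\mT_+:\mbH(\Sigma)\to\mbH(\Sigma)'$ collect the Dirichlet-to-Neumann maps
of $-\Delta+\kappa^2$ in the subdomains. As $\mA_+^{-1}\mB^*$ solves the
corresponding Neumann problems,
\begin{equation}\label{eq:dtn}
  \mT_+^{-1}=\mB\mA_+^{-1}\mB^*.
\end{equation}

\section{Skeleton equation}\label{sec:skeleton}

The method is built from three operators.
\begin{itemize}
\item[\textbf{a)}] \textbf{Impedance.} We fix a bounded block diagonal map
  $\mT:\mbH(\Sigma)\to\mbH(\Sigma)'$ such that
  $\langle\mT\bu,\overline\bv\rangle$ is a scalar product and $\mT-\mT_+$ is
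  compact. By the Fredholm alternative $\mT$ is an isomorphism. We equip
  $\mbH(\Sigma)'$ with
  $(\bp,\bq):=\langle\bp,\overline{\mT^{-1}\bq}\rangle$. All norms, singular
  values and GMRes iterations on $\mbH(\Sigma)'$ refer to this scalar
  product. Its norm is the one written $\Vert\cdot\Vert_{\mT^{-1}}$ in
  \cite{Claeys2026}.

\item[\textbf{b)}] \textbf{Exchange.} The operator
  $\Pi:=2\mT\mR(\mR^*\mT\mR)^{-1}\mR^*-\Id$ equals $\Id$ on
  $\range(\mT\mR)$ and $-\Id$ on its orthogonal complement
  $\ker(\mR^*)$. It is thus a unitary involution. In particular
  $(\Id+i\Pi)/\sqrt2$ is unitary.

\item[\textbf{c)}] \textbf{Scattering.} The operator $\mA-i\mB^*\mT\mB$ is
  an isomorphism,\footnote{It differs compactly from the coercive operator
  $\mA_+-i\mB^*\mT\mB$, so injectivity suffices. If $\bu$ is in its kernel,
  testing with $\overline\bu$ and taking the imaginary part gives
  $\mB\bu=0$, hence $\mA\bu=0$. Each $u_j$, extended by zero, is then an
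  $\mL^2$ solution of the Helmholtz equation in $\RR^d$, and vanishes by
  Fourier transform.} and we set
  $\mS:=\Id+2i\mT\mB(\mA-i\mB^*\mT\mB)^{-1}\mB^*$.
\end{itemize}
The GOSM formulation is
\begin{equation}\label{eq:skeleton}
  \boxed{\;\bp\in\mbH(\Sigma)',\qquad \mM\bp=\bff,\qquad\text{where }\mM:=\Id+\Pi\mS.\;}
\end{equation}
For a suitable $\bff$ it is equivalent to \eqref{eq:helmholtz}, see
\cite[Prop.~8.1]{Claeys2023}. We will not need this, and
$\bff\in\mbH(\Sigma)'$ may be arbitrary.

In the next lemma, items (i) and (iii) come from
\cite{Claeys2021,Claeys2023} and serve as background in \cite{Claeys2026},
while (ii) comes from \cite[Lemmas 5.2 and 5.6]{Claeys2026}. All three can be
read off the Cauchy data of the local solutions.

\begin{lem}\label{lem:gosm}\quad\\
  (i) $\Vert\mS\Vert\leq1$, and hence $\Vert\mM\Vert\leq2$.\\
  (ii) $\mS-i\Id$ is compact. It lies in $\mathcal C_p$ if $\mA-\mA_+$ and
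  $\mT-\mT_+$ do.\\
  (iii) $\mM$ is an isomorphism of $\mbH(\Sigma)'$.
\end{lem}

\begin{pf}
Given $\bp$, put $\bu:=(\mA-i\mB^*\mT\mB)^{-1}\mB^*\bp$ and
$\bq:=\bp+i\mT\mB\bu$, so that
\[
\mA\bu=\mB^*\bq,\qquad\bp=\bq-i\mT\mB\bu,\qquad\mS\bp=\bq+i\mT\mB\bu.
\]

(i) We have
$\Vert\mS\bp\Vert^2-\Vert\bp\Vert^2=4\operatorname{Im}(\bq,\mT\mB\bu)
=4\operatorname{Im}\langle\mA\bu,\overline\bu\rangle\leq0$.

(ii) By \eqref{eq:dtn}, $\bq=\mT_+\mB\mA_+^{-1}\mA\bu$. Therefore
\[
\mS\bp-i\bp=(1-i)(\bq-\mT\mB\bu)
=(1-i)\big[\mT_+\mB\mA_+^{-1}(\mA-\mA_+)-(\mT-\mT_+)\mB\big]\bu.
\]
Both claims follow, since $\bp\mapsto\bu$ is bounded.

(iii) By (ii), $\mM$ differs compactly from the isomorphism $\Id+i\Pi$, so
it is enough to prove injectivity. The two terms of
$\mM\bp=(\Id+\Pi)\bq-i(\Id-\Pi)\mT\mB\bu$ are orthogonal. If $\mM\bp=0$ they
both vanish, which means $\mR^*\bq=0$ and $\mB\bu\in\range(\mR)$. By
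\eqref{eq:glue}, $\bu=\mathcal Rv$ for some $v\in\mH^1(\Omega)$, and
$a(v,w)=\langle\bq,\mB\mathcal R\overline w\rangle=0$ for all
$w\in\mH^1(\Omega)$. Uniqueness in \eqref{eq:helmholtz} gives $\bu=0$. Thus
$\mB^*\bp=0$ and $\bp=0$.
\end{pf}

\noindent
The inf-sup constant of \eqref{eq:skeleton} is therefore positive:
\[
\gamma_\star:=\inf_{\bp\neq0}\Vert\mM\bp\Vert/\Vert\bp\Vert=1/\Vert\mM^{-1}\Vert.
\]

\section{Volume bound for GMRes}\label{sec:gmres}

In this section $\mH$ is any Hilbert space. When GMRes \cite{SaadSchultz} is
applied to an equation with operator $\mL:\mH\to\mH$ and initial residual
$g$, its $n$-th residual has, by definition, the norm
\[
\rho_n(\mL,g):=\min_{\deg Q\leq n,\;Q(0)=1}\Vert Q(\mL)g\Vert
=\dist\big(g,\Span\{\mL g,\dots,\mL^ng\}\big).
\]

\subsection{Volumes}

The parallelepiped spanned by $x_1,\dots,x_n\in\mH$ has volume
$\vol(x_1,\dots,x_n):=(\det[(x_j,x_k)]_{j,k})^{1/2}$. This is the modulus of
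the determinant of their coordinates in an orthonormal basis of any
$n$-dimensional space containing them. It is positive exactly when the
vectors are independent. It is invariant under shears, that is, when a
combination of the other vectors is added to one of them. We use two more
classical facts, valid for any $g\in\mH$ and any bounded $\mK:\mH\to\mH$:
\begin{align}
  \vol(g,x_1,\dots,x_n)&=\dist\big(g,\Span\{x_1,\dots,x_n\}\big)\,\vol(x_1,\dots,x_n),
  \label{eq:height}\\
  \vol(\mK x_1,\dots,\mK x_n)&\leq\sigma_1(\mK)\cdots\sigma_n(\mK)\,\vol(x_1,\dots,x_n).
  \label{eq:horn}
\end{align}
For \eqref{eq:height}, shear $g$ into its component orthogonal to the $x_j$,
which makes the Gram matrix block diagonal. In \eqref{eq:horn} both sides
vanish if the $x_j$ are dependent. Otherwise, regard $\mK$ as a map from
their span $\mW$ to an $n$-dimensional space containing $\mK\mW$. In
orthonormal bases this is a square matrix. It multiplies volumes by the
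modulus of its determinant, which is the product of its singular values. By
\eqref{eq:ideal} these do not exceed those of $\mK$.

\subsection{Residual bound}

The following inequality is \cite[Lemma 4.3]{Blechta}. We prove it with a
shear.

\begin{lem}\label{lem:gmres}\quad\\
  Let $\mL:\mH\to\mH$ be bounded and invertible, let $\lambda\in\CC$, and
  put $\mK:=\Id-\lambda\mL^{-1}$. For all $g\in\mH$ and $n\geq1$,
  \[
  \rho_n(\mL,g)\leq\Vert g\Vert\,\sigma_1(\mK)\cdots\sigma_n(\mK).
  \]
\end{lem}

\begin{pf}
If $\mL g,\dots,\mL^ng$ satisfy a nontrivial linear relation, cancelling the
lowest power of $\mL$ in it shows that $\rho_n(\mL,g)=0$. Assume they are
independent. Put $y_j:=(\mL-\lambda\Id)^jg$ and $x_j:=\mL y_{j-1}$. Then
$x_1,\dots,x_n$ is a basis of $\Span\{\mL g,\dots,\mL^ng\}$, and
\[
y_0=g,\qquad y_j=x_j-\lambda y_{j-1}=\mK x_j.
\]
Replacing $x_j$ by $x_j-\lambda y_{j-1}$ for $j=1,\dots,n$ in turn therefore
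shears $(g,x_1,\dots,x_n)$ into $(g,\mK x_1,\dots,\mK x_n)$. By
\eqref{eq:height} and \eqref{eq:horn},
\begin{align*}
  \rho_n(\mL,g)\vol(x_1,\dots,x_n)
  &=\vol(g,x_1,\dots,x_n)=\vol(g,\mK x_1,\dots,\mK x_n)\\
  &\leq\Vert g\Vert\vol(\mK x_1,\dots,\mK x_n)\\
  &\leq\Vert g\Vert\,\sigma_1(\mK)\cdots\sigma_n(\mK)\vol(x_1,\dots,x_n).
\end{align*}
Divide by $\vol(x_1,\dots,x_n)>0$.
\end{pf}

\noindent
In the last line one may instead apply \eqref{eq:horn} to each factor of
$\mK=(\mL-\lambda\Id)\mL^{-1}$. This proves Moret's bound in the form quoted
in \cite[Theorem 5.4]{Claeys2026}, although we have no use for it here.

\section{Preconditioned equation}\label{sec:precond}

\subsection{Convergence estimate}\label{sec:estimate}

Given a bounded operator $\mS_r$ on $\mbH(\Sigma)'$, put
$\mP:=\Id+\Pi\mS_r$. When $\mP$ is invertible, the preconditioned equation
of \cite{Claeys2026} is
\begin{equation}\label{eq:precond}
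  \boxed{\;\bp\in\mbH(\Sigma)',\qquad\mP^{-1}\mM\bp=\mP^{-1}\bff.\;}
\end{equation}
We write $\bp_n$ for the GMRes iterates of \eqref{eq:precond}, started from
any $\bp_0$, and $\br_n:=\bff-\mM\bp_n$. Our main result follows.

\begin{prop}\label{prop:main}\quad\\
  In the setting of Sections~\ref{sec:problem} to~\ref{sec:skeleton}, let
  $\mS_r$ be any bounded operator on $\mbH(\Sigma)'$ and put
  $s_j:=\sigma_j(\mS-\mS_r)$. If $\mP$ is invertible then, for all $n\geq1$,
  \begin{equation}\label{eq:main}
    \Vert\br_n\Vert\leq\Vert\mP\Vert\,\Vert\mP^{-1}\Vert
    \Big(\prod_{j=1}^n\frac{s_j}{\gamma_\star}\Big)\Vert\br_0\Vert.
  \end{equation}
  If $s_1<\gamma_\star$, then $\mP$ is invertible and
  $\Vert\mP\Vert\,\Vert\mP^{-1}\Vert\leq(2+s_1)/(\gamma_\star-s_1)$, so that
  \eqref{eq:new} and \eqref{eq:claeys} hold.
\end{prop}

\begin{pf}
Put $\mK:=\mM^{-1}\Pi(\mS-\mS_r)$. Then $\mP=\mM(\Id-\mK)$, and
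$\sigma_j(\mK)\leq s_j/\gamma_\star$ by \eqref{eq:ideal}. If $\mP$ is
invertible, the operator $\mL:=\mP^{-1}\mM$ satisfies
$\Id-\mL^{-1}=\mK$. The GMRes residuals of \eqref{eq:precond} are the
vectors $\mP^{-1}\br_n$, so Lemma~\ref{lem:gmres} with $\lambda=1$ gives
\[
\Vert\br_n\Vert\leq\Vert\mP\Vert\,\Vert\mP^{-1}\br_n\Vert
\leq\Vert\mP\Vert\,\Vert\mP^{-1}\br_0\Vert\prod_{j=1}^n\frac{s_j}{\gamma_\star},
\]
and \eqref{eq:main} follows. If $s_1<\gamma_\star$, then
$\Vert\mK\Vert\leq s_1/\gamma_\star<1$. By the Neumann series, $\mP$ has the
inverse $(\Id-\mK)^{-1}\mM^{-1}$, of norm at most
$1/(\gamma_\star-s_1)$. Finally
$\Vert\mP\Vert\leq\Vert\mM\Vert+s_1\leq2+s_1$.
\end{pf}

\subsection{Coarse spaces}

By Lemma~\ref{lem:gosm}(ii), $\mS-i\Id$ has a singular value decomposition,
with singular values $\tau_j:=\sigma_j(\mS-i\Id)\to0$. The construction of
\cite{Claeys2026} takes for $\mS_r-i\Id$ the sum of its first $r$
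terms. Then $\mP$ differs from the explicitly invertible operator $\Id+i\Pi$
by an operator of rank at most $r$, and $s_j=\tau_{r+j}$. The choice $r=0$
is the first order preconditioner of \cite[\S6.1]{Claeys2026}, which needs
no separate treatment here.

\begin{cor}\quad\\
  Let $\mS_r$ be this truncation. Assume that $r=0$ or that
  $\tau_{r+1}<\gamma_\star$, the latter being true for all large $r$. Put
  $C_0:=1$, and $C_r:=(2+\tau_{r+1})/(\gamma_\star-\tau_{r+1})$ for
  $r\geq1$. Then GMRes applied to \eqref{eq:precond} converges
  superlinearly: for all $n\geq1$,
  \[
  \Vert\br_n\Vert\leq C_r\Big(\prod_{j=1}^n\frac{\tau_{r+j}}{\gamma_\star}\Big)\Vert\br_0\Vert.
  \]
  If moreover $\mA-\mA_+$ and $\mT-\mT_+$ lie in $\mathcal C_p$ for some
  $1\leq p<\infty$, then so does $\mS-\mS_r$, and
  \[
  \Vert\br_n\Vert\leq C_r
  \Big(\frac{\Vert\mS-\mS_r\Vert_{\mathcal C_p}}{\gamma_\star\,n^{1/p}}\Big)^n\Vert\br_0\Vert.
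  \]
\end{cor}

\begin{pf}
For $r=0$ the operator $\mP/\sqrt2=(\Id+i\Pi)/\sqrt2$ is unitary, so
$\Vert\mP\Vert\,\Vert\mP^{-1}\Vert=1$. The first bound is thus
Proposition~\ref{prop:main} in both cases. For the second,
$\mS-\mS_r\in\mathcal C_p$ by Lemma~\ref{lem:gosm}(ii), and the inequality
of arithmetic and geometric means applied to $s_1^p,\dots,s_n^p$ gives
$(s_1\cdots s_n)^{1/n}\leq n^{-1/p}\Vert\mS-\mS_r\Vert_{\mathcal C_p}$.
\end{pf}

\noindent
The same use of means applies to \eqref{eq:main} for any $\mS_r$ such that
$\mP$ is invertible and $\mS-\mS_r\in\mathcal C_p$. To illustrate the gain,
take $r$ with $\tau_{r+1}\leq\gamma_\star/2$. The corollary then gives
$\Vert\br_n\Vert\leq(1+4/\gamma_\star)\,2^{-n}\Vert\br_0\Vert$, whereas under
this condition the bracketed factors in \eqref{eq:claeys} can be as large as
$3/2$.

\end{document}
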